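# The Context Cost of Group Equivariance in Conditional Neural Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A group equivariant conditional neural process generalizes to transformed tasks without having seen them. We ask how many context points it needs to match an unconstrained predictor that must meet the same requirement. We answer this question for all semialgebraic matrix groups acting linearly, affinely or projectively. Give the equivariant predictor $N$ context points and the unconstrained predictor $n$. If every point stabilizer is amenable, one additional point removes the gap in risk. Otherwise, the worst-case gap has exact order $(n/N)^k$, and $k$ can only be $1$, $2$ or $3$. The orthochronous Poincaré, affine and projective groups realize the three exponents. For the affine group of $\mathbb R^d$, the context must grow by a factor of order $d$, even in noiseless regression, and this factor suffices. These results give a quantitative Hunt–Stein theorem for non-amenable groups.

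## 1 Introduction

A conditional neural process (CNP) maps a set of observed context points to predictions at target points (Garnelo et al., 2018). Kawano et al. (2021) proposed EquivCNP, which makes this map equivariant under a chosen Lie group. Their main application is zero-shot generalization: a model trained on digits in one pose completes digits that have been rotated and rescaled.

Equivariance guarantees that a predictor performs equally well in all poses. However, a predictor can perform well in all poses without being equivariant. For amenable groups, including all groups in the experiments of Kawano et al., the Hunt–Stein theorem says that this freedom brings no benefit. Their framework also admits the affine, projective and Lorentz groups, which are not amenable, and the Hunt–Stein theorem can fail for such groups.

We study two questions: (1) can additional context points always compensate for this failure, and (2) if so, how many are required?

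We first introduce the equivariance gap, which compares equivariant predictors using $N$ points with arbitrary predictors using $n$ points. Our main theorem determines its order for every semialgebraic action of a matrix group. We then construct an equivariant predictor that attains this order. Finally, we compute the exponent for the classical geometries and find the dependence on dimension for the affine group. One consequence is that the gap vanishes faster for the projective group than for its affine subgroup.

## 2 Related Work

### 2.1 Optimality of Equivariant Procedures

The Hunt–Stein theorem and its relation to amenability are surveyed by Bondar & Milnes (1981); Orbanz (2024) gives a recent treatment. Stein's testing example for the general linear group (see Lehmann & Romano, 2005) and covariance estimation (James & Stein, 1961) show that amenability cannot be dropped. The ratio of norms in our Appendix C adapts the former example. Chen & Cherapanamjeri (2023) showed that affine equivariance costs a factor $\sqrt d$ in the error of robust mean estimation.

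These results either assume amenability or concern one estimation problem. We take the worst case over problems, as in the deficiency of Le Cam (1964), and allow the sample sizes to differ. We know of no earlier general upper bound or classification of rates for non-amenable groups.

Our exponent is defined through the Liouville property of actions on tuples. Juschenko (2018) studied this property for discrete groups and asked whether having it in all orders implies amenability; see also Schneider & Thom (2020). For the groups considered here, we show that order three already implies amenability. This parallels the theorem that the 3-closure of a finite solvable permutation group is solvable (O'Brien et al., 2022).

### 2.2 Neural Processes and Canonical Poses

Gordon et al. (2020), Kawano et al. (2021) and Holderrieth et al. (2021) construct equivariant CNPs and study the maps that they represent. We compare the whole equivariant class with its unconstrained competitor.

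Using some observations to fix a coordinate system is the transformation–retransformation method of Chakraborty & Chaudhuri (1996). Frame averaging (Puny et al., 2022) and canonicalization (Kaba et al., 2023) are related. Our construction starts from this idea, and its rate is determined by the samples on which the coordinate system remains incomplete. We count such samples by a compression argument in the style of Floyd & Warmuth (1995). Li (2026) uses similar counting to learn a group element from its action.

## 3 Equivariance Gap Theorem

Let $V$ be a finite-dimensional real vector space. Let $G\le GL(V)$ be a semialgebraic subgroup, that is, one described by finitely many polynomial equations and inequalities. The input space $\mathcal X\subseteq\mathbb P(V)$ is a $G$-invariant semialgebraic set. After restricting to its span, we assume that it spans $V$. Linear and affine actions on $\mathbb R^d$ are included through $x\mapsto[x:1]$.

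A *task* $\mathcal T$ is the law of a triple $(x,y,y^*)\in\mathcal X\times\mathbb R\times\mathbb R$. The context consists of independent copies of $(x,y)$, and the target is an independent copy of $(x,y^*)$. Ordinary regression has $y^*=y$. In general, $y^*$ may be a denoised value, another channel or a label of the whole task. The task $g\mathcal T$ is the law of $(gx,y,y^*)$.

A *loss* is a Borel function $\ell:\mathcal A\times\mathbb R\to[0,1]$ that is convex in its first argument, where $\mathcal A$ is a compact convex subset of a Euclidean space. For bounded outputs, rescaled squared error is an example. So is the rescaled Gaussian negative log-likelihood on a compact convex set of natural parameters.

A *predictor of size $n$* is a Borel map $(Z,x)\mapsto\Phi(Z)(x)\in\mathcal A$, where $Z\in(\mathcal X\times\mathbb R)^n$. It is *equivariant* if $\Phi(gZ)(gx)=\Phi(Z)(x)$ for all $g\in G$. We denote its expected loss on a task by $R(\Phi,\mathcal T)$.

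**Definition 1 (Equivariance Gap).** The zero-shot risk of $\Phi$ under a task distribution $\Pi$ is
$$\bar R(\Phi)=\mathbb E_{\mathcal T\sim\Pi}\,\sup_{g\in G}R(\Phi,g\mathcal T).$$
The equivariance gap is
$$\Delta(n,N)=\sup_{\ell,\Pi}\Big(\inf_\Psi\bar R(\Psi)-\inf_\Phi\bar R(\Phi)\Big).$$
Here $\Psi$ ranges over permutation-invariant, equivariant predictors of size $N$, and $\Phi$ ranges over all predictors of size $n$.

The supremum over $g$ is universally measurable, so the expectation is defined. We have $0\le\Delta\le1$. For an equivariant predictor, the zero-shot risk equals the ordinary risk under $\Pi$.

For a tuple $a$ of points, let $G_a$ be the subgroup fixing each entry. Let $\tau$ be the greatest length of a chain
$$G\supsetneq G_{a_1}\supsetneq G_{(a_1,a_2)}\supsetneq\dots\supsetneq G_{(a_1,\dots,a_\tau)}.$$
The matrices mapping each line $a_i$ into itself form a linear space, whose intersection with $G$ is $G_a$. Hence $\tau\le(\dim V)^2$.

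For a probability measure $\lambda$ on a group, let $\lambda w$ be the law of $hw$ with $h\sim\lambda$. We write $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$.

**Definition 2 (Order of an Action).** The action of a closed subgroup $H\le G$ on $\mathcal X^j$ is *Liouville* if there are probability measures $\lambda_i$ on $H$ such that
$$\|\lambda_iw-\lambda_iw'\|\longrightarrow0$$
whenever $w,w'\in\mathcal X^j$ lie in the same $H$-orbit. The *order* $k$ of $(G,\mathcal X)$ is the least $j\ge1$ such that the action of $G_a$ on $\mathcal X^j$ is not Liouville for some nonempty tuple $a$. If there is no such $j$, then $k=\infty$.

Thus an action is Liouville when a random transformation, chosen without looking at the tuple, can erase its pose.

**Theorem 1 (Equivariance Gap Theorem).**

**(I)** If $G_x$ is amenable for every $x\in\mathcal X$, then $k=\infty$ and $\Delta(n,N)=0$ for all $N\ge n+1$. If $G$ is amenable, this also holds for $N=n$.

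**(II)** Otherwise $k\in\{1,2,3\}$. There are $c>0$ and $n_0$, depending only on the action, such that
$$c\Big(\frac nN\Big)^k\le\Delta(n,N)\le\Big(\frac{4\tau n}{N}\Big)^k\qquad(N\ge n\ge n_0).$$
The upper bound holds for all $N\ge n\ge1$.

The last sentence of (I) is the classical Hunt–Stein conclusion. In case (II), matching every unconstrained predictor up to a small error $\delta$ takes $\Theta(n\delta^{-1/k})$ context points. The lower bound applies to every equivariant architecture. The proof is given in Appendix A.

## 4 Anchored Equivariant Predictors

This section turns a predictor $\Phi$ of size $n$ into an equivariant predictor of size $n+m$.

### 4.1 Canonical Pose

We call the first $m$ context locations $a\in\mathcal X^m$ the *anchors*, and we discard their outputs. Let $z\in\mathcal X^{n+1}$ list the other context locations and the target location.

Every semialgebraic family of nonempty sets has a semialgebraic selector, and every semialgebraic equivalence relation has a semialgebraic set of representatives (van den Dries, 1998, Chapter 6). We use this to choose a representative $\hat a$ of each orbit $Ga$ and an element $\gamma_a\in G$ with $\gamma_aa=\hat a$. We then choose a representative $(\hat a,\hat z)$ of each orbit $G(a,z)$ among its elements with first component $\hat a$. All these maps are Borel.

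Put $z'=\gamma_az$. The tuple $\hat z$ is invariant, whereas $z'$ is obtained by a transformation that does not depend on $z$. Both lie in the same $G_{\hat a}$-orbit.

### 4.2 Averaging over the Stabilizer

We average over $G_{\hat a}$ so that $\hat z$ and $z'$ become hard to distinguish. For $w\in\mathcal X^{n+1}$, let $\Phi[w]$ be the prediction at $w_{n+1}$ from the locations $w_1,\dots,w_n$ and the $n$ retained outputs.

> **Algorithm 1 (Anchored prediction).** The inputs are $\Phi$ and a Borel family of probability measures $\lambda_b$ on $G_b$, for $b\in\mathcal X^m$.
>
> 1. Compute $(\hat a,\hat z)$.
> 2. Set $\Psi_0=\int\Phi[g\hat z]\,d\lambda_{\hat a}(g)$.
> 3. Return the average $\Psi$ of $\Psi_0$ over all orderings of the context.

For any choice of the measures, $\Psi$ is exactly equivariant and permutation-invariant. A suitable choice gives the following bound.

**Proposition 1.** Let $m\ge0$ and $j\ge1$. Suppose that the action of $G_a$ on $\mathcal X^{j-1}$ is Liouville for every $a\in\mathcal X^m$. If $j>n+1$, then $\Delta(n,n+m)=0$. If $m\ge1$, then
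$$\Delta(n,n+m)\le\Big(\frac{\tau(n+1)}m\Big)^j.$$

## 5 Examples

### 5.1 Classical Geometries

Table 1 shows that all cases of Theorem 1 occur. Its entries are proved in Appendix B.

**Table 1: Equivariance gap in a fixed dimension $d\ge2$.**

| Group | Input space | $\Delta(n,N)$ |
|---|---|---|
| Translations, rigid motions, similarities | $\mathbb R^d$ | $0$ for $N\ge n$ |
| Möbius group | $S^d$ | $0$ for $N\ge n+1$ |
| Orthochronous Poincaré group | $\mathbb R^{1,d}$ | $\Theta(n/N)$ |
| Affine group | $\mathbb R^d$ | $\Theta((n/N)^2)$ |
| Projective group | $\mathbb P^d$ | $\Theta((n/N)^3)$ |

### 5.2 Affine Regression in High Dimension

The general lower bound uses tasks with $y^*\ne y$, and its constant depends on the action. For the affine group, we remove both restrictions over an exponentially long range of context sizes.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. For the affine group of $\mathbb R^d$, with $d\ge3$ and $4\le n\le N\le2^dn$,
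$$c\,\min\Big(1,\frac{dn}N\Big)^2\le\Delta(n,N)\le36\,\min\Big(1,\frac{dn}N\Big)^2.$$
The lower bound already holds for squared error and noiseless tasks $y^*=y=F(x)\in[0,1]$.

Hence a context larger by a factor of order $d$ is necessary and sufficient to reach a fixed small gap. The proof is given in Appendix C.

## 6 Discussion

At any fixed accuracy, a semialgebraic symmetry costs at most a constant factor in context size. The rate is decided by how the stabilizers act on at most three points.

Our upper bounds concern Borel predictors, and we do not claim that they are continuous or efficiently computable. The upper bounds apply to tasks with $y^*=y$, but for this restricted class we have proved sharpness only in the range of Theorem 2. The worst case also includes degenerate sampling distributions. For the affine group, if every task gives zero mass to hyperplanes, then $d$ anchors almost surely have a solvable stabilizer. The proof of Proposition 1 then gives zero gap at $N=n+d$.

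## References

- J. V. Bondar and P. Milnes. Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups. *Z. Wahrsch. Verw. Gebiete*, 1981.
- A. Borel. *Linear Algebraic Groups*, 2nd ed. Springer, 1991.
- B. Chakraborty and P. Chaudhuri. On a transformation and re-transformation technique for constructing an affine equivariant multivariate median. *Proc. AMS*, 1996.
- Z. Chen and Y. Cherapanamjeri. Statistical barriers to affine-equivariant estimation. arXiv:2310.10758, 2023.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.
- S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning*, 1995.
- H. Furstenberg. A Poisson formula for semi-simple Lie groups. *Ann. Math.*, 1963.
- M. Garnelo et al. Conditional neural processes. *ICML*, 2018.
- S. Glasner. *Proximal Flows*. Springer, 1976.
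- J. Gordon et al. Convolutional conditional neural processes. *ICLR*, 2020.
- P. Holderrieth, M. Hutchinson and Y. W. Teh. Equivariant learning of stochastic fields. *ICML*, 2021.
- W. James and C. Stein. Estimation with quadratic loss. *Fourth Berkeley Symposium*, 1961.
- S.-O. Kaba et al. Equivariance with learned canonicalization functions. *ICML*, 2023.
- M. Kawano, W. Kumagai, A. Sannai, Y. Iwasawa and Y. Matsuo. Group equivariant conditional neural processes. *ICLR*, 2021.
- A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
- L. Le Cam. Sufficiency and approximate sufficiency. *Ann. Math. Statist.*, 1964.
- E. Lehmann and J. Romano. *Testing Statistical Hypotheses*, 3rd ed. Springer, 2005.
- X. Li. Learning a group element from its action. arXiv:2610.18154, 2026.
- K. Juschenko. Liouville property of strongly transitive actions. arXiv:1806.02753, 2018.
- E. O'Brien, I. Ponomarenko, A. Vasil'ev and E. Vdovin. The 3-closure of a solvable permutation group is solvable. *J. Algebra*, 2022.
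- P. Orbanz. Global optimality under amenable symmetry constraints. arXiv:2402.07613, 2024.
- O. Puny et al. Frame averaging for invariant and equivariant network design. *ICLR*, 2022.
- F. M. Schneider and A. Thom. The Liouville property and random walks on topological groups. *Comment. Math. Helv.*, 2020.

# Supplementary Material

## A. Proof of Theorem 1

A semialgebraic subgroup $H\le G$ is a closed Lie subgroup with finitely many components. We write $H^0$ for its identity component. We use three standard facts.

**(F1) The Furstenberg boundary** (Furstenberg, 1963; Glasner, 1976). Let $S$ be the quotient of $H^0$ by its largest amenable closed normal subgroup. It is semisimple without compact factors, and it is trivial exactly when $H$ is amenable. The group $H$ acts on the compact manifold $B_H$ of minimal parabolic subgroups of $S$, and $S$ is transitive on it. The stabilizer $P\le H$ of a point $o\in B_H$ is amenable. It is also semialgebraic, being the normalizer of a Lie subalgebra. The weak closure of the $H$-orbit of any probability measure on $B_H$ contains every point mass.

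**(F2) Reiter's condition.** An amenable second countable locally compact group carries probability measures $\phi_i$ with $\|\phi_i*\delta_p-\phi_i\|\to0$ for every element $p$. In particular, all its actions are Liouville.

**(F3) Irreducible representations.** A connected amenable Lie group acts in each irreducible finite-dimensional real representation by multiples of orthogonal maps, for a suitable inner product. Indeed, the image of its Lie algebra is reductive with compact semisimple part. By Schur's lemma, its center acts by real or complex scalars.

### A.1 A Criterion for the Liouville Property

**Lemma 1.** Let $H\le G$ be semialgebraic. Its action on $\mathcal X^j$ is Liouville if and only if $H_w$ has a dense orbit on $B_H$ for every $w\in\mathcal X^j$. If the action is not Liouville, there are tuples $w_1,\dots,w_{2r}$ in one $H$-orbit and a Borel map $f:\mathcal X^j\to\{0,1\}$ such that
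$$\frac1r\sum_{i\le r}f(hw_i)\ge\frac23,\qquad\frac1r\sum_{i>r}f(hw_i)\le\frac13\qquad\text{for all }h\in H.\tag{1}$$

The condition on $H_w$ says that some double coset $PgH_w$ is dense in $H$. Equivalently, $P$ has a dense orbit in $Hw$.

*Proof.* Suppose that the condition holds. Take $\phi_i$ on $P$ as in (F2) and an absolutely continuous probability measure $\kappa$ on $H$. Set $\lambda_i=\phi_i*\kappa$.

Fix $w\in\mathcal X^j$ and $h\in H$. The dense double coset is semialgebraic, so its complement has smaller dimension and is Haar-null. For almost every $g$, it therefore contains both $g$ and $gh$. For such $g$, we have $ghw=pgw$ with $p\in P$. Dominated convergence gives
$$\|\lambda_iw-\lambda_i(hw)\|\le\int\|\phi_i(gw)-\phi_i(ghw)\|\,d\kappa(g)\longrightarrow0.$$

Conversely, suppose that $H_w$ has no dense orbit. By the Baire category theorem, $B_H$ contains disjoint nonempty open $H_w$-invariant sets $U$ and $U'$. Choose a continuous function $0\le\chi\le\mathbf 1_U$ that attains the value $1$.

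Some convex combination of the functions $b\mapsto\chi(h^{-1}b)$ exceeds $2/3$ everywhere. Otherwise, the Hahn–Banach theorem would give a probability measure on $B_H$ under which all these functions have integral at most $2/3$, contradicting (F1). The same argument applies to $U'$.

Taking rational weights with a common denominator, we obtain $h_1,\dots,h_{2r}\in H$ with the following property. Every $b\in B_H$ lies in at least $2r/3$ of the sets $h_iU$ with $i\le r$, and in at least $2r/3$ of the sets $h_iU'$ with $i>r$.

Let $f$ be the indicator of the $\sigma$-compact set $\{hw:h^{-1}o\in U\}$. Since $U$ is $H_w$-invariant, $f(hw)=1$ exactly when $h^{-1}o\in U$. For $w_i=h_iw$, we thus have $f(hw_i)=1$ exactly when $h^{-1}o\in h_iU$. This proves (1). Integrating (1) against any probability measure on $H$ shows that the action is not Liouville. ∎

### A.2 The Order Is at Most Three

**Lemma 2.** If $H\le G$ is semialgebraic and not amenable, then its action on $\mathcal X^3$ is not Liouville.

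*Proof.* Suppose that the action is Liouville. We will construct a ratio of distances preserved by an amenable subgroup, and show that the noncompact simple subgroups preserve it as well.

*Step 1: reduction to one orbit.* Consider the Lie algebra generated by all noncompact simple subalgebras of the Lie algebra of $H$. It is perfect and hence algebraic (Borel, 1991, Corollary 7.9). Its connected group $D$ is therefore semialgebraic, and $D$ is normal in $H$. By the Levi decomposition, $D$ maps onto $S$. Thus $D$ is nonabelian and transitive on $B_H$.

Matrices acting trivially on $\mathcal X$ are diagonal in a common basis, so $D$ moves some point $x_0$. The orbit $O=Dx_0$ is a connected analytic manifold of positive dimension. Its setwise stabilizer in $H$ is the semialgebraic group $K=DH_{x_0}$. Since $H$ permutes the $D$-orbits, $K$ contains $H_t$ for every $t\in O^3$. Put $Q=(P\cap K)^0$, a connected amenable group.

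We have $B_H=K/(P\cap K)$. By Lemma 1, for each $t\in O^3$ some double coset $(P\cap K)gH_t$ is dense in $K$. It is semialgebraic, so it has interior points and is therefore open. We may take $g\in K^0$, and then $QgH_t^0$ is open in $K^0$. Consequently:

(∗) For each $t\in O^3$, the triples $gt$ lie in a single $Q$-orbit as $g$ ranges over some nonempty open subset of $K^0$.

*Step 2: coordinates in which $Q$ acts by similarities.* Replace $V$ by the span of $O$. Take an irreducible $Q$-submodule of $V^*$, and let $q$ be the sum of the squares of an orthonormal basis given by (F3). Each element of $Q$ multiplies $q$ by a positive scalar. The set $O'=O\cap\{q\ne0\}$ is $Q$-invariant and open. It is dense in $O$ by analyticity.

The functions $q'/q$ on $O'$, with $q'$ a quadratic form, make up a finite-dimensional $Q$-module $\mathcal F$. It contains the constants and separates points. Choose $u_1,\dots,u_m\in\mathcal F$ whose classes form an orthonormal basis, as in (F3), of an irreducible submodule of $\mathcal F/\mathbb R$. Then $Q$ acts on
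$$u=(u_1,\dots,u_m):O'\to\mathbb R^m$$
through Euclidean similarities.

The functions $1,u_1,\dots,u_m$ are linearly independent. Hence $u$ maps every dense subset of $O'$ onto a set that affinely spans $\mathbb R^m$. By analyticity, $u$ is constant on no nonempty open set.

*Step 3: $D$ also acts by similarities.* On $\Omega=\{(x,x',x'')\in O'^3:u(x)\ne u(x'')\}$, define the $Q$-invariant function
$$\rho(x,x',x'')=\frac{|u(x)-u(x')|^2}{|u(x)-u(x'')|^2}.$$
For $t\in\Omega$, the function $g\mapsto\rho(gt)$ is rational and is defined on a dense open subset of the connected analytic manifold $K^0$. By (∗), it is constant on a nonempty open set, and hence constant. Thus $\rho(gt)=\rho(t)$ whenever $g\in D$ and $t,gt\in\Omega$.

Fix $g\in D$ and consider
$$s(x,x')=\frac{|u(gx)-u(gx')|}{|u(x)-u(x')|}$$
on the pairs where both distances are defined and nonzero. This function is symmetric, and the invariance of $\rho$ shows that it does not depend on $x'$. For any two such pairs $(x_1,x_1')$, $(x_2,x_2')$ and a generic point $x$, we obtain
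$$s(x_1,x_1')=s(x_1,x)=s(x_2,x)=s(x_2,x_2').$$
Hence $s$ is constant. By continuity, there is a unique similarity $\sigma(g)$ of $\mathbb R^m$ with $u(gx)=\sigma(g)u(x)$ on $O'\cap g^{-1}O'$.

Uniqueness shows that $\sigma$ is a homomorphism. It is continuous because, near the identity, it is determined by the images of $m+1$ fixed affinely independent points. The Lie algebra of the similarity group has no noncompact simple subalgebra, so $\sigma$ is trivial. Since $D$ is transitive on $O$, it follows that $u$ is constant. This is a contradiction. ∎

### A.3 Proof of Proposition 1

Fix $\ell$, $\Pi$, $\Phi$ and $\eta>0$. Draw a task from $\Pi$, and then draw its context and target. Let $\mathcal E$ be the event that fewer than $j$ entries of $z$ lie outside the fixed-point set of $G_a$. Equivalently, fewer than $j$ entries of $z'$ lie outside that of $G_{\hat a}$.

*Choice of the measures.* Using a regular conditional distribution, define the Borel function
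$$F(b,\lambda)=\mathbb E\big[\mathbf 1_{\mathcal E}\,\|\lambda z'-\lambda\hat z\|\;\big|\;\hat a=b\big].$$
The tuples $z'$ and $\hat z$ lie in the same $G_b$-orbit, and on $\mathcal E$ the group $G_b$ moves at most $j-1$ of their entries. By the Liouville assumption and dominated convergence, for almost every $b$ there is a probability measure $\lambda$ with $\lambda(G_b)=1$ and $F(b,\lambda)<\eta$.

These conditions on $(b,\lambda)$ are Borel. By the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1), a Borel relation between standard Borel spaces has a universally measurable selector on its projection. After replacing this selector by the point mass at the identity on a Borel null set, we obtain a Borel family $\lambda_b$. We use it in Algorithm 1.

*Comparison of risks.* Convexity and $0\le\ell\le1$ give
$$\ell(\Psi_0,y^*)\le\int\ell(\Phi[g\gamma_az],y^*)\,d\lambda_{\hat a}(g)+\|\lambda_{\hat a}z'-\lambda_{\hat a}\hat z\|.$$
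Condition on $\mathcal T$ and $a$. For each fixed $g$, the locations $g\gamma_az$ and their outputs form a context and a target from the task $g\gamma_a\mathcal T$. The conditional expectation of the integral is therefore at most $\sup_gR(\Phi,g\mathcal T)$. Averaging over orderings does not increase the risk, so
$$\bar R(\Psi)\le\bar R(\Phi)+\eta+\Pr(\mathcal E^c).\tag{2}$$
If $j>n+1$, then $\mathcal E^c$ is empty, and the first assertion follows.

*The exceptional event.* Fix the task. Given $a_1,\dots,a_i$, let $p_i$ be the probability that a new location is not fixed by $G_{(a_1,\dots,a_i)}$. The sequence $p_i$ is nonincreasing, and $p_i$ is the conditional probability that $a_{i+1}$ shrinks the stabilizer. The stabilizer shrinks at most $\tau$ times, so
$$\mathbb E\Big[\sum_{i=l}^{m-1}p_i\;\Big|\;a_1,\dots,a_l\Big]\le\tau\qquad(0\le l<m).$$
As in Khasminskii's moment lemma, we apply this bound repeatedly, starting from the last index:
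$$m^j\,\mathbb E\,p_m^j\le j!\sum_{0\le i_1\le\dots\le i_j<m}\mathbb E[p_{i_1}\cdots p_{i_j}]\le j!\,\tau^j.$$
Hence
$$\Pr(\mathcal E^c)\le\binom{n+1}j\mathbb E\,p_m^j\le\Big(\frac{\tau(n+1)}m\Big)^j.$$
Substituting this into (2) and letting $\eta\to0$ completes the proof. ∎

### A.4 The Lower Bound

**Lemma 3.** Suppose that $a\in\mathcal X^s$, with $s\ge1$, and that the action of $G_a$ on $\mathcal X^k$ is not Liouville. Then there is $c>0$ such that $\Delta(n,N)\ge c(n/N)^k$ for all $N\ge n\ge s+k$.

*Proof.* Take $f$ and $w_1,\dots,w_{2r}$ from Lemma 1 with $H=G_a$. Regard $w$ as an array indexed by $J=[2r]\times[k]$, with rows $w_i$, and put $M=|J|$. Let $\bar w$ be the array in which every row equals $w_1$. We use $\mathcal A=[0,1]$ and the loss $|p-y^*|$ for $y^*\in\{0,1\}$.

*The tasks.* Given an array $v$ and a subset $I\subseteq J$, the task $\mathcal T(v,I,\epsilon,t)$ first draws an index.

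- Each *rare* index $(i,j)\in I$ has probability $\epsilon$ and location $v_{ij}$.
- Each *common* index $l\in[s]$ has probability $(1-|I|\epsilon)/s$ and location $a_l$.

The output $y$ is a real number encoding the index, and $y^*=t$. Set $\epsilon=1/(48M(N+1))$. Let $\Pi$ be proportional to the following weights.

| Task | Weight |
|---|---|
| $\mathcal T_1=\mathcal T(w,J,\epsilon,1)$ | $1$ |
| $\mathcal T_2=\mathcal T(\bar w,J,\epsilon,0)$ | $1$ |
| $\mathcal T_3=\mathcal T(w,J,24\epsilon,0)$ | $2\cdot24^{-k-1}$ |
| $\mathcal T_I=\mathcal T(w,I,\epsilon,0)$, for each $I$ containing no full row | $1$ |

The total weight is at most $3+2^M$. Below, we compute risks with these unnormalized weights.

*Every equivariant predictor has weighted risk at least $1$.* Fix the sequence of $N+1$ indices of the context and target. Let $p$ be the prediction on the corresponding sample from $\mathcal T_1$. We find a task with $y^*=0$ under which this sequence gives the same prediction and has at least the same weighted probability.

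1. If the sequence has at least $k+1$ rare entries, use $\mathcal T_3$. The likelihood ratio is at least $24^{k+1}(1-24M\epsilon)^{N+1}\ge24^{k+1}/2$.
2. If it has at most $k$ rare entries and their set $I$ is not a full row, use $\mathcal T_I$. Each index that occurs is at least as probable under $\mathcal T_I$ as under $\mathcal T_1$.
3. Otherwise its rare entries are exactly one row $i$, and we use $\mathcal T_2$. The probabilities agree. An element of $G_a$ taking $w_i$ to $w_1$ carries one sample to the other, so the predictions agree by equivariance.

The two losses are $1-p$ and $p$. Summing over all index sequences proves the claim.

*An unconstrained predictor does better.* Call a context of size $n$ *complete* if it contains every common index and its rare entries are exactly one row $i$, each occurring once. On other contexts, $\Phi$ predicts $0$.

From a complete context of $g\mathcal T(v,\dots)$, the predictor reads off $ga$ and $gv_i$. It selects $\gamma\in G$ with $\gamma ga=a$, as a semialgebraic function of $ga$. It predicts $f(\gamma gv_i)$ if $i\le r$, and $1-f(\gamma gv_i)$ if $i>r$. On inputs where this rule is undefined, it predicts $0$.

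The element $h=\gamma g$ lies in $G_a$ and depends only on $g$. Given completeness, the row $i$ is uniform. By (1), the mean prediction is then at least $2/3$ under $g\mathcal T_1$. Under $g\mathcal T_2$, it is exactly $1/2$.

Under either task, the context is complete with probability
$$\pi=2r\,\frac{n!}{(n-k)!}\,\epsilon^k(1-M\epsilon)^{n-k}\beta.$$
Here $\beta\ge s!/s^s$ is the probability that $n-k$ uniform draws cover $[s]$. Under $\mathcal T_3$, the probability of completeness is at most $24^k\pi$, and under $\mathcal T_I$ it is zero. The weighted zero-shot risk of $\Phi$ is therefore at most
$$\Big(1-\frac{2\pi}3\Big)+\frac\pi2+\frac\pi{12}=1-\frac\pi{12}.$$
Thus $\Delta(n,N)\ge\pi/(12(3+2^M))$. Finally, $n!/(n-k)!\ge(n/k)^k$, $\epsilon\ge1/(96MN)$ and $(1-M\epsilon)^{n-k}\ge1/2$. These bounds prove the lemma. ∎

### A.5 Completion of the Proof

In case (I), every $G_a$ with $a$ nonempty is amenable, so its actions are Liouville by (F2). Apply Proposition 1 with $m=N-n$ and $j=n+2$. If $G$ is amenable, we may also take $m=0$.

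In case (II), Lemma 2 applied to a non-amenable $G_x$ gives $k\le3$, and Lemma 3 gives the lower bound. If $N\ge2n$, Proposition 1 with $m=N-n\ge N/2$ and $j=k$ gives the upper bound. If $N<2n$, that bound exceeds $1$, because $\tau\ge1$. ∎

## B. Orders of the Classical Geometries

The groups in the first row of Table 1 are amenable. A point stabilizer in the Möbius group is a similarity group, which gives the second row. For the other rows, we apply Lemma 1.

**Poincaré group.** The stabilizer $H$ of the origin is the orthochronous Lorentz group, and $B_H$ is the sphere of future null rays. The stabilizer of a spacelike vector $v$ preserves both nonempty open sets $\{b:\langle b,v\rangle>0\}$ and $\{b:\langle b,v\rangle<0\}$. It has no dense orbit, so $k=1$.

For the last two rows, let $W$ be a real vector space. The triangular subgroup of $GL(W)$ has a dense orbit on nonzero vectors. It also has a dense orbit on pairs of distinct lines, because it acts on an affine chart of $\mathbb P(W)$ by all translations and all invertible triangular maps. Equivalently, the stabilizer in $GL(W)$ of one vector, or of two lines, has a dense orbit on the full flags of $W$.

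**Affine group.** Take $a_1=0$, let $U$ be the span of $a$, and put $W=\mathbb R^d/U$. The group $G_a$ maps onto $GL(W)$ with abelian kernel, so its boundary is the flag manifold of $W$. A point of $U$ is fixed by all of $G_a$. For $x\notin U$, choose a complement of $U$ containing $x$. Extending maps by the identity on $U$ shows that the stabilizer of $x$ maps onto the stabilizer of its image in $W$. Hence $k\ge2$.

For $a=(0)$, the triangular group preserves the ratio of the last coordinates of two vectors. It has no dense orbit on linearly independent pairs, so $k=2$.

**Projective group.** Here $G=GL_{d+1}(\mathbb R)$. Let $U$ be the span of the lines in $a$, and put $W=\mathbb R^{d+1}/U$. The group $G_a$ maps onto $GL(W)$ with solvable kernel, so its boundary is again the flag manifold of $W$.

Consider two points $[v],[v']$. If $v$ and $v'$ are independent modulo $U$, choose a complement of $U$ containing both. The image of their stabilizer then contains the stabilizer of two lines in $W$. Otherwise, we may assume that $v'\in U+\mathbb Rv$. Every element of $GL(W)$ fixing the image of $v$ then lifts to a map fixing $U$, $v$ and $v'$ pointwise.

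In both cases there is a dense orbit on flags, so $k\ge3$. A point stabilizer maps onto $GL_d(\mathbb R)$ and is not amenable. Hence $k=3$. ∎

## C. Proof of Theorem 2

For the affine group, $k=2$ and $\tau=d+1$. Since $4(d+1)\le6d$, the upper bound follows from Theorem 1.

*The tasks.* Put $\xi=\min(1,dn/N)$ and $\epsilon=\alpha\xi/n$, where $\alpha\le1/(8e)$ is a positive absolute constant chosen below. Let $\theta$ be uniform on $\{0,1\}^L$, and let $\nu:\{0,1\}^L\to[2^L]$ be a bijection. For $T>1$, the task $\mathcal T_\theta$ distributes its locations as follows.

- Each of the points $0$ and $e_1$ has mass $1/4$.
- Each of the spheres about $0$ with radii $1$ and $T^{\nu(\theta)}$ carries uniform mass $\epsilon$. We remove the axis $\mathbb Re_1$ from both.
- The remaining mass $\mu=1/2-2\epsilon\ge1/4$ is uniform on the points $(j+1)e_1$, for $j\in[L]$.

The output at $(j+1)e_1$ is $\theta_j$. The outputs at $0$, at $e_1$ and on the two spheres are four fixed distinct numbers within $\eta$ of $1/2$. Thus each task is noiseless. We use squared error with $\mathcal A=[0,1]$.

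*An unconstrained predictor.* Let $\pi$ be the probability that a context of size $n$ contains all four special outputs. On this event, a predictor observing $g\mathcal T_\theta$ knows $g0$, $ge_1$ and the images $gu$, $gu'$ of the first observed points from the inner and outer spheres. It estimates $\nu(\theta)$ by rounding
$$\log_T\frac{|gu'-g0|}{|gu-g0|}$$
to the nearest element of $[2^L]$.

Let $A$ be the linear part of $g$, and let $e_A$ be a top right singular vector. Every unit vector $\omega$ satisfies
$$\|A\|\,|\langle\omega,e_A\rangle|\le|A\omega|\le\|A\|.$$
The estimate is therefore wrong with probability at most $\delta_T=2\Pr(|\omega_1|\le T^{-1/2})$, where $\omega$ is uniform on the unit sphere. This bound does not depend on $g$, and it tends to zero as $T\to\infty$.

The predictor returns the estimated $\theta_j$ at $g0+(j+1)(ge_1-g0)$. In all other cases, it returns $1/2$. Its zero-shot risk is at most
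$$\frac\mu4(1-\pi)+\delta_T+\eta^2.$$

*Equivariant predictors.* Let $\pi'$ be the probability that at least $d$ of the $N$ context points come from the spheres. Condition on the part from which each point is drawn and on all locations on the axis. These data are independent of $\theta$.

If fewer than $d$ context points come from the spheres, then they and $e_1$ are almost surely linearly independent. An invertible linear map fixing $e_1$ carries them, in order, to $e_2,e_3,\dots$. An equivariant prediction at $(j+1)e_1$ therefore depends on $\theta$ only through the observed coordinates. If $\theta_j$ is unobserved, its expected loss is at least $1/4$. Every equivariant predictor thus has risk at least
$$\frac\mu4\Big(1-\pi'-\frac NL\Big).$$
Letting $L,T\to\infty$ and $\eta\to0$ gives $\Delta(n,N)\ge\mu(\pi-\pi')/4$.

*The two probabilities.* Require the first two context points to be $0$ and $e_1$. Split the others into two groups of size at least $n/5$, and require an inner point in the first group and an outer point in the second. This gives
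$$\pi\ge\frac1{16}\big(1-e^{-n\epsilon/5}\big)^2\ge\frac{\alpha^2\xi^2}{1600}.$$
We also have $N\epsilon\le\alpha d$, $\xi\ge2^{-d}$ and $d\ge3$. Hence
$$\pi'\le\binom Nd(2\epsilon)^d\le(2e\alpha)^d\le(8e\alpha)^d\xi^2\le(8e\alpha)^3\xi^2.$$
Choose $\alpha$ so that $(8e\alpha)^3\le\alpha^2/3200$. Then $\Delta(n,N)\ge\alpha^2\xi^2/51200$, which proves the theorem. ∎
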